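# Online Trajectory Optimization in Currents Stronger Than the Vehicle: Optimal Delay With and Without a Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle must reach a goal that is $T$ time units away in still water. It moves in an unknown planar incompressible current with a bounded stream function. The current may vary arbitrarily in time and may be much faster than the vehicle. We study how the worst-case expected excess delay depends on the feedback available. With a perfect forecast of the whole ocean, the optimal delay is $\Theta(T^{1/3})$. We attain this order online, using only the position of the vehicle and the value of the stream function there, which for geostrophic currents is proportional to the sea-surface height. The steering law cancels the current exactly in distribution, with a thrust that does not depend on the speed of the current. Measuring the local velocity instead is provably worse: every such policy has delay $\Omega(T^{1/2})$. With occasional position fixes alone, the optimal delay is $\Theta(T^{2/3})$. Randomization is necessary, since every deterministic online policy can be kept from arriving.

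## I. Introduction

Marine vehicles must plan with forecasts that are coarse and often wrong. Nutalapati, Bedi, Rajawat and Coupechoux [1] therefore proposed to plan online, from gradient feedback and the current measured at the vehicle. They give the vehicle an excess delay budget $\delta$ and bound the regret of an inexact online gradient ascent (IOGA) algorithm. The question behind their work is whether local measurements can replace a forecast in a strong ocean. Two features of the ocean lie outside their analysis.

***Strong currents:*** The step-size rule in [1] requires the current to be slower than the vehicle. Gliders and other long-endurance vehicles routinely violate this condition.

***Position-dependent currents:*** The benchmark in [1] treats the current as a function of time only. In reality, different trajectories meet different currents, which is why a forecast is useful.

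This paper allows both features. The vehicle can then no longer hold a chosen path. However, incompressibility lets it control the probability distribution of its position.

**Contributions:** We give (a) a local steering law under which the position has a prescribed density, whatever the current; (b) an online policy with delay $O(T^{1/3})$, with a matching lower bound for planners that know the entire future; (c) an $\Omega(T^{1/2})$ lower bound for the local velocity feedback used in [1]; and (d) matching bounds of order $T^{2/3}$ for vehicles without a current sensor.

Sec. II reviews related work. Sec. III gives the model and the steering law, and Sec. IV states the main theorem. Secs. V and VI construct the two policies, and Sec. VII concludes. The remaining proofs are in the supplementary material.

## II. Related Work

Burago, Ivanov and Novikov [2], [3] proved that a slow swimmer can reach any point in a bounded incompressible flow with small mean drift. When the mean drift vanishes, they bound the travel time by $aT+C(a)$ for every $a>1$, so the delay is $o(T)$. Their class of flows is larger than ours, but their control depends on the whole flow, including its future. Other reachability estimates [4]–[7] also concern this offline problem. To our knowledge, the sharp order of the delay for bounded stream functions was unknown even offline.

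In robotics, streamlines have been used to plan in known currents [8], and forecasts to steer underactuated vehicles [9]. Navigation from local measurements has been studied numerically through reinforcement learning [10]. These works do not give worst-case guarantees in unknown currents.

Several of our tools come from elsewhere. Nolen and Novikov [4] bound travel times in steady planar flows by modifying the stream function. Kryzhevich and Stepanov [11] add a small nonlocal correction to a steady flow so that it preserves a finite measure. The identity behind Lemma 1 is used in [12] to design nonreversible samplers; here it becomes a feedback law against an adversarial flow. The analysis of Sec. V adapts heat kernel methods of Nash [13], Davies [14] and Osada [15] to rare, bounded random thrusts. Lemma 3 uses the idea from [3] of intersecting forward and backward reachable sets.

## III. General Navigation Problem

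### A. Problem Formulation

The position $x(t)\in\mathbb R^2$ obeys
$$\dot x=V(x,t)+u(t),\qquad \|u(t)\|\le v,\qquad x(0)=0,$$
where $V$ is the current and $u$ is the thrust. The goal is $d=vTe_1$. Given a radius $r>0$, the arrival time $\tau$ is the first time at which $\|x(t)-d\|\le r$. Let $J(a,b)=(-b,a)$. We assume the following.

- **(A1) Incompressibility:** $V=J\nabla\psi$, where $\psi(x,t)$ is $C^2$ in $x$ and measurable in $t$.
- **(A2) Bounded transport:** $|\psi|\le\Psi$.
- **(A3) Lipschitz current:** $\|\nabla^2\psi\|\le L$.

Assumption (A2) bounds the net flux across any curve. It excludes a uniform opposing stream, which could stop any planner.

We choose units in which $v=\Psi=1$, and assume $L\ge1$. Taylor's theorem gives $\|V\|\le2\sqrt L$, and the shear $\psi=\sin(\sqrt L\,x_2)$ attains speed $\sqrt L$. Below, $C_0$ denotes absolute constants, while $c,C>0$ may depend on $L$ and $r$. Their values may change from line to line.

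### B. Feedback Models and Performance Measure

A policy chooses $u(t)$ measurably from a random seed and its observations. The current may depend on the policy but not on the seed. We consider four kinds of observations.

- **fix:** The vehicle learns its position at adaptively chosen times. For every current, the expected number of fixes before arrival is at most $T^{1/4}$.
- **vel:** The vehicle observes $V(x(s),s)$ for all $s\le t$. It therefore knows its position by integration.
- **str:** The vehicle also observes $\psi(x(s),s)$ for all $s\le t$.
- **off:** The vehicle knows $\psi$ everywhere and at all times.

The first three are online. For them, we require the closed loop to have a unique solution that depends measurably on the seed and the past of the current. In geostrophic flow, $\psi$ is proportional to the sea-surface height anomaly, and surface vehicles can measure sea-surface height [16].

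For each model, the minimax excess delay is
$$\delta_\bullet(T)=\inf_{\text{policy}}\ \sup_{\psi}\ \mathbb E\,(\tau-T)_+ .$$
Clearly $\delta_{\rm off}\le\delta_{\rm str}\le\delta_{\rm vel}\le\delta_{\rm fix}$.

### C. Stream-Function Steering

Choose positive probability densities $\rho_t$ and a field $w$ with $\partial_t\rho+\operatorname{div}(\rho w)=0$. Both are smooth in $x$ and piecewise smooth in $t$, with $\rho$ continuous. The proposed steering law is
$$u=w(x,t)+\psi(x,t)\,J\nabla\log\rho_t(x). \tag{1}$$
If $\rho_t\propto e^{U_t}$ for a utility $U_t$, the second term is the utility gradient, turned through a right angle and scaled by the sensor reading.

**Lemma 1.** *Suppose that the initial position has density at most $M\rho_0$. Then, for every current, time $t$ and Borel set $A$,*
$$\mathbb P\big(x(t)\in A,\ \text{(1) is used throughout }[0,t]\big)\le M\int_A\rho_t .$$
*In particular, if the initial density is $\rho_0$ and (1) is always used, then $x(t)$ has density $\rho_t$.*

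*Proof.* The total velocity is $b=V+u=w+\rho^{-1}J\nabla(\rho\psi)$. A rotated gradient has zero divergence, so $\partial_t\rho+\operatorname{div}(\rho b)=0$. By Liouville's formula, the flow $\Phi_t$ of $b$ satisfies
$$\rho_t(\Phi_tx)\det D\Phi_t(x)=\rho_0(x)$$
wherever it is defined. The flow is injective, and a change of variables gives the claim. ∎

### D. Random Slots

A slot has length $h=1/(5L)$. Within a given slot, let $F_u^s$ be the flow over time $s\le h$ under constant thrust $u$, and let $F_u=F_u^h$. These maps preserve area.

Since $e^{Lh}-1<1/4$, the variational equation shows that $F_u^s$ and its inverse are $5/4$-Lipschitz. It also shows that the derivatives of $u\mapsto F_u(x)$ and $u\mapsto-F_u^{-1}(z)$ lie within $h/4$ of $hI$.

Let $\mathbb B$ be the disc of radius $1/2$ about the origin. If $u$ is uniform on $u_0+\mathbb B$, with $u_0\in\mathbb B$, we obtain:

- **(F1)** $F_u(x)$ lies within distance $1$ of $x$ and has density at most $C_0L^2$.
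- **(F2)** $F_u^{-1}(z)$ has density at least $c$ on the disc of radius $h/4$ about $F_{u_0}^{-1}(z)$.

## IV. Delay Bounds and Analysis

**Theorem 1.** *Fix $L\ge1$ and $r>0$. Under (A1)–(A3), the following hold for all sufficiently large $T$.*

*(i) One local scalar measurement matches a perfect forecast in order:*
$$\tfrac12T^{1/3}\le\delta_{\rm off}(T)\le\delta_{\rm str}(T)\le C_0\log^2(2L)\,T^{1/3}.$$

*(ii) Local velocity feedback does not: $\delta_{\rm vel}(T)\ge cT^{1/2}$.*

*(iii) With position fixes alone, $cT^{2/3}\le\delta_{\rm fix}(T)\le CT^{2/3}$. The upper bound uses $O(\log\log T)$ fixes in expectation.*

*(iv) Every deterministic online policy has $\tau=\infty$ for some current.*

In physical units, the rate in (i) is $(\Psi/v^2)^{2/3}T^{1/3}$. For given $\Psi$, the peak speed of the current enters the bound only through a logarithm.

*Proof sketch.* For (i), we spread the position over a lateral width $a$ and gather it again near the goal. The detour costs $a^2/T$, and the correction in (1) costs $T/a$. These balance at $a=T^{2/3}$.

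For (iii), the vehicle steers at random in a fraction $p$ of the slots. This costs $pT$ and limits the displacement caused by the current to $\sqrt{T/p}$. These balance at $p=T^{-1/3}$.

The lower bounds use, respectively, a broad opposing jet, a shear of hidden orientation, and a lattice of randomly spinning eddies. Complete proofs are in Secs. V and VI and the supplementary material.

**Remark 1.** The stream-function reading may be inexact. Suppose that the sensor returns $\psi(x(t),t)+n(t)$, where $|n|\le\Psi'$ and the error process $n$ is independent of the seed. Then $\psi+n$ is another stream function of the same current. Lemma 1 remains exact, and the upper bound in (i) holds with $\Psi+\Psi'$ in place of $\Psi$. The error may be biased and need not decay, whereas [1] needs a sublinear cumulative squared error.

**Remark 2.** Theorem 1 compares worst-case guarantees. In a particular favorable current, an offline planner may arrive well before $T$. The lower bounds in (ii) and (iii) use currents that change rapidly in time, as the model permits.

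## V. Trajectory Planning With Position Fixes

We treat this model first because its policy also serves as the last stage of the policy in Sec. VI.

### A. Design of a Leg

A fix reveals the gradient $d-x$ of the utility $-\frac12\|x-d\|^2$. A *leg* carries out one gradient step without further feedback. Suppose that the fix shows the goal at distance $n\ge1$ in the unit direction $e$. Set
$$N=\lceil n/h\rceil,\qquad K=\lceil N^{2/3}\rceil,\qquad p=K^{-1/2}.$$

1. **Spread.** Draw $b$ uniformly from $\mathbb B$. In each of $K$ slots, use an independent uniform thrust from $b+\mathbb B$.
2. **Cruise.** In each of $N$ slots, independently, use $e$ with probability $1-p$. Otherwise use a uniform thrust from $\mathbb B$.

**Lemma 2.** *A leg lasts at most $n+Cn^{2/3}$. For every current, the distance $n'$ to the goal at its end satisfies $\mathbb En'\le Cn^{2/3}$.*

### B. Design of the Final Approach

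**Lemma 3.** *For each $R$ there are $t_0,p_0>0$ and a random open-loop thrust of duration $t_0$, depending only on $R,L,r$, with the following property. From any position within $R$ of $d$, and in any current, it ends within $r$ of $d$ with probability at least $p_0$.*

The policy repeats the following step. It takes a fix, runs a leg if $n>R$, and otherwise makes one attempt as in Lemma 3.

### C. Resulting Bound

**Proposition 1.** *For a suitable constant $R$, the expected time to arrive from distance $n$ is at most $n+C(1+n)^{2/3}$. The expected number of fixes is $O(\log\log n)$ as $n\to\infty$.*

*Proof.* Let $C_1$ be the constant in Lemma 2, and put $H(n)=n+3C_1n^{2/3}$. For large $R$ and $n>R$, Jensen's inequality gives
$$H(n)-\mathbb EH(n')\ge n+2C_1n^{2/3}-3C_1(C_1n^{2/3})^{2/3}\ge n+C_1n^{2/3}.$$
The right side bounds the duration of the leg. Summing over legs, the expected time until a fix falls within $R$ of the goal is at most $H(n)$.

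Likewise, the concave function $\log\log(3+n)$ decreases in expectation by at least a positive constant on each leg. This bounds the expected number of legs.

A failed attempt ends at bounded distance from $d$. Returning within $R$ then takes bounded expected time and a bounded expected number of fixes. The expected number of attempts is at most $1/p_0$. ∎

Starting from distance $T$, the first leg lasts at most $T+CT^{2/3}$. By Lemma 2 and Proposition 1, the remaining time has mean at most $CT^{2/3}$. This proves the upper bound in Theorem 1(iii).

## VI. Trajectory Planning With a Stream-Function Sensor

Let $\kappa(z)=1/(\pi\cosh z)$, so that $|(\log\kappa)'|\le1$. Let $Z$ have density $\kappa(z_1)\kappa(z_2)$, and put $a_0=T^{1/3}$. Each stage below has its own clock, starting at zero.

### A. Design of the Density $\rho_t$

**Stage 0.** Use a uniform thrust from $\mathbb B$ for one slot. By (F1), the density of the position is then at most $C_0L^2$ times that of $4Z$.

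**Stage 1.** Let $S$ be uniform on $\mathbb B$ and independent of $Z$. For $0\le t\le2a_0$, use (1) with $\rho_t$ the density of $4Z+tS$ and
$$w(x,t)=\mathbb E[S\mid 4Z+tS=x].$$
The continuity equation follows by differentiating $\rho_t(x)=\mathbb E\rho_0(x-tS)$. Since $\|w\|\le1/2$ and $\|\nabla\log\rho_t\|\le\sqrt2/4$, the thrust is feasible.

As $\mathbb Ee^{\|Z\|/2}<\infty$, Markov's inequality gives, for $a_0\ge16$,
$$\rho_{2a_0}(x)=\frac{\mathbb P(\|4Z-x\|\le a_0)}{\pi a_0^2}\le C_0a_0^{-2}e^{-2\|x\|/a_0}. \tag{2}$$

**Stage 2.** For $0\le t\le T$, define
$$a(t)=\big(\sqrt T+\min\{t,T-t\}\big)^{2/3},\qquad \Gamma(t)=9\int_0^t\frac{ds}{a(s)}.$$
Then $a(0)=a(T)=a_0$, and
$$a_0\le a\le a_0^2,\qquad |\dot a|\le a^{-1/2},\qquad \Gamma\le54a_0 .$$
Introduce moving coordinates $z$ by
$$x_1=t-\Gamma(t)(1+z_2^2)+9a_0z_1,\qquad x_2=a(t)z_2. \tag{3}$$
Use (1) with
$$\rho_t(x)=\frac{\kappa(z_1)\kappa(z_2)}{9a_0\,a(t)},\qquad w=(1-9\gamma,\ \dot az_2),\qquad \gamma:=\frac{1+z_2^2}{a}.$$
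Here $\rho_t$ is the image of the law of $Z$ under (3), and $w$ is the velocity of a point with fixed $z$. The continuity equation therefore holds. The stage is aborted as soon as $|z_2|\ge T^{1/12}$.

The initial density of this stage is at least $(9\pi^2a_0^2)^{-1}e^{-2\|x\|/a_0}$. By (2), Lemma 1 applies to Stage 2 with $M=C_0L^2$.

**Stage 3.** When Stage 2 ends or is aborted, run the policy of Sec. V.

### B. Feasibility of Stage 2

Differentiating (3) gives $|\partial z_1/\partial x_2|=2\Gamma|z_2|/(9a_0a)\le12|z_2|/a$. Hence
$$|\partial_2\log\rho_t|\le\frac{1+12|z_2|}{a}\le7\gamma,\qquad |\partial_1\log\rho_t|\le\frac1{9a_0}\le a^{-1/2}.$$
Since $|\psi|\le1$, the thrust satisfies
$$1-16\gamma\le u_1\le1-2\gamma,\qquad u_2^2\le\frac{(|z_2|+1)^2}{a}\le2\gamma .$$
Before an abort, $\gamma\le(1+T^{1/6})T^{-1/3}\le1/16$ for large $T$. Thus $0\le u_1\le1$, and $\|u\|^2\le u_1+u_2^2\le1$.

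### C. Resulting Bound

Before an abort, $|\dot z_2|\le(2\sqrt L+1)/a_0+T^{1/12}a_0^{-3/2}\le1$ for large $T$. An abort therefore requires $|z_2|\ge T^{1/12}-1$ at some integer time up to which (1) has been used. By Lemma 1, its probability is at most
$$C_0L^2(T+1)\exp(-T^{1/12}).$$
After an abort the goal is within distance $CT$. By Proposition 1, aborts contribute $o(1)$ to the expected delay.

Without an abort, (3) shows that Stage 2 ends at distance $n'\le64a_0(1+\|z\|^2)$ from $d$. At that time, Lemma 1 gives
$$\mathbb P(\|z\|>y,\ \text{no abort})\le\min\{1,\,C_0L^2e^{-y/2}\}.$$
Integrating, $\mathbb E[n';\text{ no abort}]\le C_0a_0\log^2(2L)$.

Stages 0–2 last at most $h+2a_0+T$. Proposition 1 and Jensen's inequality now give
$$\mathbb E(\tau-T)_+\le C_0\log^2(2L)\,T^{1/3}+CT^{2/9}.$$
This proves the upper bound in Theorem 1(i).

### D. Dynamic Goal

The same law can follow any online plan made for still water.

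**Corollary 1.** *Let $0<\epsilon\le1$. Let $y(t)$ be a path, independent of the seed, with $y(0)=0$ and $\|\dot y\|\le1-\epsilon$, whose velocity is revealed online. There is a policy with stream-function feedback such that, for every current,*
$$\sup_{t\ge0}\ \mathbb E\|x(t)-y(t)\|\le C_0\,\epsilon^{-1}\log(2L/\epsilon).$$

*Proof.* After Stage 0, use (1) with $w=\dot y$ and $\rho_t$ the density of $y(t)+2Z/\epsilon$. The thrust is feasible, and the proof of Lemma 1 is unchanged for Lipschitz $y$. By (F1), the lemma applies with $M=C_0(L/\epsilon)^2$. Integrate the resulting tail bound. ∎

For $G$-Lipschitz utilities, the expected utility lost per unit time, relative to $y$, is at most $G$ times this bound.

## VII. Conclusion

In strong incompressible currents, a local reading of the stream function gives the same worst-case order of delay, $T^{1/3}$, as a perfect forecast. Position fixes alone give order $T^{2/3}$. For local velocity feedback, we have proved only that the delay lies between orders $T^{1/2}$ and $T^{2/3}$. Its exact order remains open, as does the extension to domains with coastlines.

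## Supplementary Material

### A. Proof of Lemma 2

For $g\in L^2(\mathbb R^2)$, define
$$\mathcal E(g)=\iint_{\|x-x'\|\le h/4}\big(g(x)-g(x')\big)^2\,dx\,dx' .$$

**Lemma 4.** *Suppose that the position at the start of a slot has a compactly supported density $f\in L^2$. Let the thrust $u$ be independent of the position, with mean $\bar u$. Suppose that its law dominates $p$ times the uniform law on $u_0+\mathbb B$. Let $\|\nabla\phi\|\le\lambda\le1$ and $\|\nabla^2\phi\|\le\lambda^2$. Then the density $f^+$ at the end of the slot satisfies*
$$\|e^{\phi(\cdot-h\bar u)}f^+\|_2^2\le\Big(1+\frac{C\lambda^2}{p}\Big)\|e^\phi f\|_2^2-cp\,\mathcal E(e^\phi f). \tag{4}$$

*Proof.* Put $g=e^\phi f$, and define $G_u$ by
$$G_u(F_ux)=g(x)e^{\Delta_u(x)},\qquad \Delta_u(x)=\phi(F_ux-h\bar u)-\phi(x).$$
Since $F_u$ preserves area, the left side of (4) equals
$$\|\mathbb E_uG_u\|_2^2=\mathbb E_u\|G_u\|_2^2-\int\operatorname{Var}_uG_u(z)\,dz. \tag{5}$$

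*First term.* We have $\Delta_u=O(\lambda)$, and Taylor's theorem gives
$$\Delta_u(x)=h\nabla\phi(x)\cdot(u-\bar u)+\int_0^h(\nabla\phi\cdot V)(F_u^sx,s)\,ds+O(\lambda^2).$$
The first summand has mean zero. With $\nu=g^2\circ(F_u^s)^{-1}$, it follows that
$$\mathbb E_u\|G_u\|_2^2\le(1+C\lambda^2)\|g\|_2^2+2\,\mathbb E_u\int_0^h\!\!\int\nu\,\nabla\phi\cdot V\,dx\,ds .$$

Let $\eta$ be a smooth probability density supported within $h/8$ of the origin. Since $\nabla\phi\cdot V=-\operatorname{div}(\psi J\nabla\phi)$,
$$\int\nu\,\nabla\phi\cdot V=\int(\nu-\eta*\nu)\,\nabla\phi\cdot V+\int\psi\,J\nabla\phi\cdot(\nabla\eta*\nu).$$
As $\int\eta=1$ and $\int\nabla\eta=0$, both terms are bounded by
$$C\lambda\iint_{\|y-y'\|\le h/8}|\nu(y)-\nu(y')|\le C\lambda\iint_{\|x-x'\|\le h/4}|g(x)^2-g(x')^2|\le C\lambda\|g\|_2\sqrt{\mathcal E(g)} .$$
Here we substituted $y=F_u^sx$ and $y'=F_u^sx'$, and then used Cauchy–Schwarz.

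*Second term.* The variance in (5) is at least $p$ times the variance under the uniform law on $u_0+\mathbb B$. Under that law, (F2) and the substitution $y=F_{u_0}^{-1}z$ give
$$\int\operatorname{Var}_u\,g(F_u^{-1}z)\,dz\ge c\int\!\!\iint_{\|x-y\|,\,\|x'-y\|\le h/4}\big(g(x)-g(x')\big)^2dx\,dx'\,dy\ge c\,\mathcal E(g).$$
Since $G_u=(1+O(\lambda))\,g\circ F_u^{-1}$, the integrated variance in (5) is at least $cp\,\mathcal E(g)-C\lambda^2\|g\|_2^2$.

Young's inequality absorbs $C\lambda\|g\|_2\sqrt{\mathcal E(g)}$ into half of $cp\,\mathcal E(g)$, at a cost of $C\lambda^2\|g\|_2^2/p$. This gives (4). ∎

The bound on the duration in Lemma 2 is immediate. To bound the error, place the start of the leg at the origin.

**Step 1: spreading for fixed $b$.** Let $f_k$ be the density of $x(kh)-khb$ given $b$. By (F1), $\|f_1\|_2\le C$. Lemma 4 with $p=1$ and $\phi=0$ gives
$$\|f_{k+1}\|_2^2\le\|f_k\|_2^2-c\,\mathcal E(f_k).$$
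By Plancherel, $\mathcal E(f)\ge c\int\min\{1,\|\xi\|^2\}|\hat f(\xi)|^2d\xi$. Since $|\hat f_k|\le1$, for $0<\epsilon\le1$ we have
$$\|f_k\|_2^2\le\epsilon^2+C\epsilon^{-2}\mathcal E(f_k).$$
Take $\epsilon^2$ to be a small multiple of $\|f_k\|_2^2$. Then $\mathcal E(f_k)\ge c\|f_k\|_2^4$, and hence $\|f_k\|_2^2\le C/k$.

Next, put $\phi_k(x)=(1+\|x\|^2/k)^{1/2}$ and $I_k=\|e^{\phi_k}f_k\|_2^2$. Lemma 4 gives a constant $C_2$ such that
$$I_{k+1}\le(1+C_2/k)\int e^{2\phi_{k+1}}f_k^2 .$$
Also $\phi_k-\phi_{k+1}\ge(\phi_k-1)/(4k)$. It follows that
$$(1+C_2/k)\,e^{2\phi_{k+1}}\le\Big(\frac k{k+1}\Big)^2e^{2\phi_k}+\frac Ck .$$
Indeed, where $\phi_k\ge2C_2+5$, the left side is at most $e^{-2/k}e^{2\phi_k}$. Elsewhere, $e^{2\phi_{k+1}}\le e^{2\phi_k}\le C$.

Using $\|f_k\|_2^2\le C/k$, we get $(k+1)^2I_{k+1}\le k^2I_k+C$. Therefore $I_K\le C/K$, uniformly in $b$.

**Step 2: averaging over $b$.** After the spreading phase, the density is $f(x)=\mathbb E_bf_K(x-Khb)$, where $f_K$ depends on $b$. By Cauchy–Schwarz,
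$$f(x)^2\le\mathbb E_b\big[(e^{\phi_K}f_K)^2(x-Khb)\big]\ \mathbb E_b\big[e^{-2\phi_K(x-Khb)}\big].$$
The last factor is at most $C(Kh)^{-2}\int e^{-2\phi_K}\le C/K$. Integrating in $x$ gives $\|f\|_2\le C/K$.

**Step 3: cruising.** Let $\phi(x)=(1+\|x\|^2/K^2)^{1/2}$. The density $f$ is supported within $CK$ of the origin, so $\|e^\phi f\|_2\le C/K$.

Apply (4) to the $N$ cruising slots, translating the weight by $h\bar u$ each time. Here $\lambda=1/K$, $\bar u=(1-p)e$, and $N\lambda^2/p=NK^{-3/2}\le1$. Let $Y$ be the final position minus $Nh(1-p)e$. Its density satisfies $\|e^\phi f_Y\|_2\le C/K$. Therefore
$$\mathbb E\|Y\|\le K\,\mathbb E\phi(Y)\le K\,\|e^\phi f_Y\|_2\,\|\phi e^{-\phi}\|_2\le CK .$$
The point $Nh(1-p)e$ is within $h+Nhp\le CK$ of the goal. Since $K\le Cn^{2/3}$, Lemma 2 follows. ∎

### B. Proof of Lemma 3

We first show that $d$ is reachable at a time $t_0$ that does not depend on the current.

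Let $\rho$ be the law of $d+4Z$. With $w=0$, the thrust (1) has norm at most $1/2$. Its flow $\Phi_k$ over slot $k$ preserves $\rho$.

The endpoint of a slot can be shifted by any $z$ with $\|z\|\le h/4$. To do so, add $sz/h$ to the path at time $s$. This needs extra thrust at most $\|z\|/h+L\|z\|<1/2$. Thus, from a starting point $x$, the sets
$$S_0=\{x\},\qquad S_k=\{y:\operatorname{dist}(y,\Phi_kS_{k-1})<h/4\}$$
consist of reachable points. Their masses $\rho(S_k)$ are nondecreasing, and $\rho(S_1)\ge c_1=c_1(R,L)>0$.

Fix a disc $Q$ about $d$ with $\rho(Q^c)<\min\{c_1,1/2\}$. Suppose that $k\ge2$ and $\rho(S_k)\le1/2$. Then $Q$ meets both $\Phi_kS_{k-1}$ and the complement of $S_k$. It therefore contains a point at distance exactly $h/8$ from $\Phi_kS_{k-1}$. The open disc of radius $h/8$ about this point lies in $S_k\setminus\Phi_kS_{k-1}$. Hence $\rho(S_k)\ge\rho(S_{k-1})+c_2$, with $c_2=c_2(R,L)>0$.

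So $\rho(S_{k_0})>1/2$ for some $k_0=k_0(R,L)$. Put $t_0=2k_0h$. Apply the same argument from $d$ to the reversed current, whose stream function is $-\psi(x,t_0-t)$. The two resulting sets each have mass above $1/2$, so they intersect. Some feasible thrust therefore reaches $d$ at time $t_0$.

The primitives $t\mapsto\int_0^tu$ of feasible thrusts form a totally bounded subset of $C[0,t_0]$. Choose finitely many feasible thrusts whose primitives form a net of mesh $re^{-Lt_0}$. By Gronwall's inequality, at least one of them ends within $r$ of $d$. Select one uniformly at random. ∎

### C. Lower Bound in Theorem 1(i)

Let $a=(2T)^{2/3}$ and $\psi=\sin(x_2/a)$, so that $V=(-a^{-1}\cos(x_2/a),\,0)$. We may assume $\tau\le2T$. From $u_1\le1-u_2^2/2$ and $\cos y\ge1-y^2/2$,
$$T-r\le x_1(\tau)\le\tau\Big(1-\frac1a\Big)-\frac12\int_0^\tau u_2^2+\frac1{2a^3}\int_0^\tau x_2^2 .$$
Cauchy–Schwarz gives $\int_0^\tau x_2^2\le\tau^2\int_0^\tau u_2^2$, and $\tau^2\le a^3$. The last two terms therefore have nonpositive sum. Hence
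$$\tau\ge(T-r)(1+1/a)\ge T+2^{-2/3}T^{1/3}-2r. \qquad ∎$$

### D. Proof of Theorem 1(iv)

Give the policy the constant readings $V=-e_1$ and $\psi=0$. Let $u(t)$ be its output, and put $y(t)=\int_0^t(u-e_1)$. The stream function $\psi(x,t)=\sin(x_2-y_2(t))$ satisfies (A1)–(A3) and produces exactly these readings along $y$. The vehicle therefore follows $y$, and $y_1\le0$ at all times. ∎

### E. Lower Bounds in Theorem 1(ii) and (iii)

It suffices to construct a random current, independent of the seed, for which every policy has a large expected delay.

Divide time into blocks of length $\theta$, and let $N=\lfloor T/\theta\rfloor$. The current is drawn independently in each block and satisfies $\|V\|\le1$. Call block $j\le N$ *active* if the vehicle has not arrived by its start. Let the policy run to the end of each active block, and define
$$\ell_j=\int_{\text{block }j}(1-u_1)\,dt,\qquad Y_j=\int_{\text{block }j}V_1(x(t),t)\,dt .$$
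Set both to zero on inactive blocks. Since $\|u\|\le1$, every active block satisfies
$$\int_{\text{block }j}\|u-e_1\|^2\,dt\le2\ell_j. \tag{6}$$
Let $\mathbb E_j$ condition on the seed and the earlier blocks, and put $m_j=\mathbb E_jY_j$.

**Lemma 5.** *Let $1/4\le\theta\le T^{1/3}$. Suppose that some active blocks are declared exceptional on the basis of the seed and the earlier blocks, and that their expected number is $o(\sqrt N)$. Suppose that every other active block satisfies*
$$|m_j|\le\tfrac12\mathbb E_j\ell_j,\qquad \mathbb E_jY_j^2\ge c\theta^2(1-C\,\mathbb E_j\ell_j). \tag{7}$$
*Then $\mathbb E(\tau-T)_+\ge c'\sqrt{\theta T}$ for large $T$.*

*Proof.* Let $t_*$ be the end of the last active block, and put
$$D=t_*-x_1(t_*)=\sum_j(\ell_j-Y_j).$$
The ground speed is at most $2$. If $\tau\le t_*$, then $D\le r+3\theta$. Otherwise $t_*>T-\theta$ and $2(\tau-t_*)\ge D-r$. In both cases,
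$$D_+\le2(\tau-T)_++r+3\theta .$$
It therefore suffices to show that $\mathbb ED_+$ is at least a constant times $\theta\sqrt N$.

Put $\bar\ell=\mathbb E\sum_j\ell_j$ and $\bar m=\mathbb E\sum_j|m_j|$. As $|Y_j|\le\theta$, condition (7) gives $\bar m\le\bar\ell/2+o(\theta\sqrt N)$.

Fix a small $\epsilon>0$. If $\bar\ell\ge\epsilon\theta\sqrt N$, then $\mathbb ED\ge\bar\ell-\bar m$ gives the claim.

Otherwise, $\bar\ell\le\epsilon\theta\sqrt N\le2\epsilon N$. At least $N/3$ blocks are active, because $\tau\ge(T-r)/2$. For small $\epsilon$, the martingale sum $X=\sum_j(Y_j-m_j)$ thus satisfies
$$\mathbb EX^2\ge c\theta^2\big(N/3-o(N)-C\bar\ell\big)-\theta\bar m\ge c\theta^2N/4 .$$
Azuma's inequality gives $\mathbb EX^4\le C_0\theta^4N^2$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c''\theta\sqrt N,$$
with $c''$ independent of $\epsilon$.

Finally, $D\ge-X-\sum_j|m_j|$ and $\mathbb EX=0$. Hence $\mathbb ED_+\ge\frac12\mathbb E|X|-\bar m$, which gives the claim when $\epsilon$ is small. ∎

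**Velocity feedback.** Take $\theta=1/4$, and measure time from the start of the block. Draw independently a uniform sign $\sigma$, a uniform phase $\alpha\in[0,2\pi)$, and a standard Brownian motion $B$. Set
$$\psi(x,t)=\sigma\cos(\sigma x_2+\alpha+2B_t).$$
This satisfies (A1)–(A3). The vehicle reads $V=(\sin\Theta_t,0)$, where $\Theta_t=\sigma x_2(t)+\alpha+2B_t$.

Condition on the seed and the earlier blocks. The phase $\Theta_0$, taken modulo $2\pi$, is uniform and independent of $(\sigma,B)$. The thrust is a bounded nonanticipating function of this phase and of
$$W_t=\tfrac12(\Theta_t-\Theta_0)=B_t+\tfrac\sigma2\int_0^tu_2\,ds .$$

Let $\mathbb Q$ be the law under which $\Theta_0$ is uniform and $W$ is an independent Brownian motion. Apply Girsanov's theorem for each $\sigma$ and average. The true law of $(\Theta_0,W)$ has density
$$\Lambda=\cosh\Big(\tfrac12\int_0^\theta u_2\,dW\Big)\exp\Big(-\tfrac18\int_0^\theta u_2^2\,dt\Big)$$
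with respect to $\mathbb Q$. By (6) and $\ell_j\le1/2$, we have $\Lambda\ge1-\ell_j/4\ge1/2$.

Under $\mathbb Q$, the variable $Y_j=\int_0^\theta\sin\Theta_t\,dt$ has mean zero and a fixed positive variance. Therefore
$$|m_j|\le\theta\,\mathbb E_{\mathbb Q}|\Lambda-1|=2\theta\,\mathbb E_{\mathbb Q}(1-\Lambda)_+\le\tfrac18\mathbb E_{\mathbb Q}\ell_j\le\tfrac14\mathbb E_j\ell_j ,$$
and $\mathbb E_jY_j^2\ge\frac12\mathbb E_{\mathbb Q}Y_j^2\ge c$. Lemma 5 applies with no exceptional blocks and proves Theorem 1(ii). ∎

**Position fixes.** Take $\theta=T^{1/3}$. Let $\chi$ be a smooth function that equals $1$ on the unit disc and is supported in the disc of radius $2$. Let $\beta>0$ be a small absolute constant.

In each block, draw $z_0$ uniformly from $[0,4)^2$ and put $z(t)=z_0+(1-\beta)te_1$. Let $\omega(t)$ be constant on successive intervals of length $h_0=\pi/\beta$, with independent values $\omega_1,\omega_2,\dots$ uniform on $[-\beta,\beta]$. Set
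$$\psi(x,t)=\sum_{k\in\mathbb Z^2}\chi(q^k)\Big(\frac{\omega(t)}2\|q^k\|^2+\beta q^k_2\Big),\qquad q^k=x-z(t)-4k .$$
For small $\beta$, this satisfies (A1)–(A3) and $\|V\|\le1$. In each core $\|q^k\|\le1$, the current is $\omega Jq^k-\beta e_1$.

Call an active block exceptional if the next fix is scheduled within it. The expected number of such blocks is at most $T^{1/4}+1=o(\sqrt N)$. In every other active block, the seed and the earlier blocks determine the whole thrust. We verify (7) for such a block.

*Mean.* Given $\omega$, the relative position $x-z$ follows a periodic divergence-free field that does not depend on $z_0$. It starts uniform on $\mathbb R^2/4\mathbb Z^2$, so it stays uniform. The current has mean zero on this torus. Hence $m_j=0$.

*Second moment.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\xi=u-e_1$ and $\Omega(t)=\int_0^t\omega$. Inside a core, the position $q$ relative to its center obeys $\dot q=i\omega q+\xi$. Until the vehicle leaves the core,
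$$|q(t)|\le|q(0)|+|P(t)|,\qquad P(t)=\int_0^te^{-i\Omega(s)}\xi(s)\,ds .$$

Let $P_l$ be the contribution of the $l$-th interval to this integral. For $l\ge2$, it has mean zero given $\omega_1,\dots,\omega_{l-2}$, because $\omega_{l-1}h_0$ is uniform on $[-\pi,\pi]$. Thus $P_2,P_4,\dots$ and $P_3,P_5,\dots$ are martingale difference sequences.

By Cauchy–Schwarz, the squared modulus of the contribution of any full or partial interval is at most $h_0$ times the integral of $|\xi|^2$ over it. Doob's inequality and (6) therefore give
$$\mathbb E_j\sup_{t\le\theta}|P(t)|^2\le C_0\ell_j .$$
So $\sup_{t\le\theta}|P(t)|<1/2$ with probability at least $1-C_0\ell_j$.

Independently of $\omega$, the vehicle starts within $1/2$ of a center with probability $\pi/64$. If both events occur, it stays in that core for the whole block, and $q$ changes by at most $2$. Since $\dot q_1=V_1+u_1-1+\beta$, this gives
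$$|Y_j+\beta\theta|\le2+\ell_j .$$
For $\ell_j\le1$ and large $T$, it follows that $|Y_j|\ge\beta\theta/2$. Hence $\mathbb E_jY_j^2\ge c\theta^2(1-C_0\ell_j)$. For $\ell_j>1$ this inequality is trivial, as we may take $C_0\ge1$.

Lemma 5 now gives a delay of at least $c\sqrt{\theta T}=cT^{2/3}$. This completes the proof of Theorem 1. ∎
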